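# A universal limit law for independence weights with one continuous covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance optimal weights adjust for confounding of a continuous treatment by making treatment and covariates as nearly independent as the sample allows. They stand in for the stabilized inverse propensity weights, but their own distribution has been unknown. We determine it when one covariate is continuous and any others are discrete. Asymptotically, each weight is the true weight times an independent rectified normal factor, whose law does not depend on the confounding. The law is determined by the number 0.83992…, known in optimal stopping as Shepp's constant. Consequently, 20.05% of units receive vanishing weight, even in a randomized trial, and the effective sample size is 56.67% of that of the true weights. We also find the limiting value of the minimized criterion, the limit law throughout the critical range of penalties, and the exact efficiency loss of weighted estimators.

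## 1 Introduction

Weighting methods for a continuous treatment seek a pseudo-population in which treatment is independent of the covariates. The stabilized weights $w^*=f_A/f_{A|\mathbf X}$ achieve this, but they require a conditional density. Huling, Greifer and Chen (2024) avoid that requirement by minimizing a weighted distance covariance together with two energy distances. They call the minimizers distance covariance optimal weights (DCOWs). They introduce a ridge penalty for parts of their theory, but their main simulations and data analysis use none.

This leaves a basic question. Suppose that treatment was randomized, so that $w^*=1$ and only chance dependence remains. How much of the sample do the DCOWs give up to remove it? More generally, what does a histogram of the ratios $w_i/w^*(\mathbf X_i,A_i)$ look like in a large sample? Convergence of the weighted distribution function does not answer this, because fluctuations of individual weights average out. Those fluctuations do enter the variance of a weighted estimator.

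Existing results concern other features of the weights. Huling et al. bound the minimized criterion by $O_p(1/n)$ and leave open whether the penalized weights converge to $w^*$. Hirshberg and Wager (2021) prove convergence of this kind for regularized minimax weights. Cheng and Chen (2026) extend DCOWs to covariate shift. Liu, Park and Chen (2026) use them in a doubly robust estimator, assuming that either the weights or the outcome model converge. For the related problem of quadrature with positive weights at uniform random nodes, Neumayer, Schäfer and Ullrich (2026) obtain squared error $O(n^{-2}\log^4n)$ in the periodic version of the space that appears below. None of these works gives a nondegenerate limit law for optimized weights. The closest precedents are the inefficiency of matching (Abadie and Imbens, 2006) and the truncated normal portfolio weights that Kondor, Papp and Caccioli (2017) derived, by the replica method, in a high-dimensional Gaussian model.

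We make three contributions, all for one continuous covariate and any number of discrete ones. First, we show that the histogram converges to an explicit rectified normal law, the same for every data-generating density. Second, we show that a penalty starts to matter at the order $\log^2n/n$, and we find the limit law at every penalty of that order. Finally, we obtain the asymptotic variance of weighted estimators of integrals of the dose-response function.

A Gaussian law appears in fixed dimension because distance covariance multiplies two distances. The frequencies that the weights can only just balance then lie along a hyperbola, spread over about $\log n$ scales, and the sum of two of them is almost never another. This makes available the tree calculus of approximate message passing (Bayati and Montanari, 2011; Jones and Pesenti, 2024). Related diagram arguments for other matrices appear in Wang, Zhong and Fan (2022) and Gorini et al. (2026). Two further estimates handle the very large eigenvalues of the criterion and the absence of a penalty. They adapt the Riesz product of Halász (1981) and the barrier arguments of Spielman and Srivastava (2012) and Srivastava and Vershynin (2013).

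Section 2 gives the setup, Section 3 the results, and Section 4 their limitations. All proofs are in the Supplementary Material.

## 2 Weights, Dependence, and Rectified Normal Factors

### 2.1 Setup, notation, and assumptions

Let $Z_i=(\mathbf X_i,A_i)$, $i\le n$, be i.i.d. with density $f$ on $\mathcal Z=\mathcal X\times\mathcal A$. Throughout we assume condition (A1) of the Appendix: one covariate is continuous, the others take finitely many values, and $f$ is continuous and positive on its compact support.

Let $(C_{ij})$ and $(D_{ij})$ be the doubly centered versions of the matrices $(\|\mathbf X_i-\mathbf X_j\|_2)$ and $(|A_i-A_j|)$. The criterion of Huling et al. is
$$\mathcal D(w)=\frac1{n^2}\sum_{i,j}w_iw_jC_{ij}D_{ij}+\mathcal E(F^n_{\mathbf X,w},F^n_{\mathbf X})+\mathcal E(F^n_{A,w},F^n_A).$$
Here $\mathcal E(F,F')=-\iint\|u-v\|_2\,d(F-F')(u)\,d(F-F')(v)$ is the energy distance, applied to the weighted and unweighted empirical marginals. For $\lambda_n\ge0$, let $\hat w$ be any minimizer of
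$$\mathcal D(w)+\frac{\lambda_n}{n^2}\sum_iw_i^2\qquad\text{subject to } w_i\ge0,\quad\sum_iw_i=n.\tag{1}$$
The DCOWs correspond to $\lambda_n=0$. The effective sample size is $\mathrm{ESS}(w)=(\sum_iw_i)^2/\sum_iw_i^2$.

We write $(Z_i,w_i)\Rightarrow(Z,V)$ if $n^{-1}\sum_i\psi(Z_i,w_i)\to\mathbb E\psi(Z,V)$ in probability for every continuous $\psi$ of at most quadratic growth.

### 2.2 A family of rectified normal factors

Let $\xi$ be standard normal and independent of $Z$, with density $\varphi$ and distribution function $\Phi$. For $t>0$ put
$$m_1=\mathbb E(t+\xi)_+=t\Phi(t)+\varphi(t),\qquad m_2=\mathbb E(t+\xi)_+^2=\Phi(t)+tm_1,$$
$$W_t=\frac{(t+\xi)_+}{m_1},\qquad\kappa(t)=\mathbb EW_t^2=\frac{m_2}{m_1^2},\qquad\Theta(t)=\frac{m_2\{m_2-2\Phi(t)\}}{4\pi^2\Phi(t)^3}.$$
The truncated normal mean $m_1/\Phi(t)$ increases with $t$. Hence the equation $m_2=2\Phi(t)$, equivalently
$$t\varphi(t)=(1-t^2)\Phi(t),\tag{2}$$
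has exactly one positive root $t_*=0.83992\ldots$. The same equation determines the stopping boundary of Shepp (1969). For $t>t_*$ we have $(\log\Theta)'\ge1/t-\varphi(t)/\Phi(t)>0$, so $\Theta$ increases from $0$ to $\infty$ on $[t_*,\infty)$.

## 3 The Large-Sample Distribution of Independence Weights

### 3.1 Asymptotic properties of the unpenalized weights

We begin with the answer to the question in the Introduction.

**Theorem 3.1.** *If $\lambda_n=0$, then*
$$(Z_i,\hat w_i)\Rightarrow\big(Z,\ w^*(Z)W_{t_*}\big).$$
*In particular, in probability,*
$$\frac{\mathrm{ESS}(\hat w)}{\mathrm{ESS}(w^*)}\to\frac{\Phi(t_*)}{2t_*^2}\approx0.5667.$$
*Moreover, in probability,*
$$\frac{n^2}{\log^2n}\,\mathcal D(\hat w)\to\frac{t_*^2}{\pi^2\Phi(t_*)^2}\int_{\mathcal Z}w^*(z)^2\,dz.\tag{3}$$

Thus the DCOWs are correct on average in every region of the sample space, but they do not converge to $w^*$. The limit law has an atom at zero of mass $1-\Phi(t_*)\approx0.2005$, wherever the unit lies and however good the overlap is there. In a randomized trial the effective sample size is asymptotically $0.5667n$. Many negligible weights are therefore not, by themselves, evidence of strong confounding.

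### 3.2 The effect of penalization

The next result describes the passage from this law to the true weights.

**Theorem 3.2.** *Suppose that $n\lambda_n/\log^2n\to\Lambda\in[0,\infty)$, and define $t(z)\ge t_*$ by $\Theta(t(z))=\Lambda f(z)$. Then $\mathcal D(\hat w)=O_p(n^{-2}\log^2n)$ and*
$$(Z_i,\hat w_i)\Rightarrow\big(Z,\ w^*(Z)W_{t(Z)}\big).$$
*Consequently, among sequences with $\lambda_n=o(n)$, we have $n^{-1}\sum_i\{\hat w_i-w^*(Z_i)\}^2\to0$ in probability if and only if $n\lambda_n/\log^2n\to\infty$.*

The penalty acts most strongly where the data are dense. Table 1 evaluates the formulas of Section 2.2.

| $\Lambda f(z)$ | 0 | 0.020 | 0.137 | 0.412 | 2.035 |
|---|---|---|---|---|---|
| $t(z)$ | 0.840 | 1 | 1.5 | 2 | 3 |
| Mass at zero | 0.200 | 0.159 | 0.067 | 0.023 | 0.001 |
| Second moment $\kappa$ | 1.765 | 1.640 | 1.380 | 1.238 | 1.111 |

*Table 1: The limiting factor at several strengths of penalization.*

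### 3.3 Estimation with independence weights

Let $\mu(z)$ and $\sigma^2(z)$ be the conditional mean and variance of an outcome $Y$ given $Z=z$. For a fixed function $\omega$, consider
$$\vartheta=\iint\omega(a)\mu(\mathbf x,a)\,dF_{\mathbf X}\,dF_A,\qquad\hat\vartheta=\frac1n\sum_i\hat w_i\,\omega(A_i)Y_i.$$
Under consistency and ignorability, $\vartheta$ is an integral of the average dose-response function. Define
$$\psi_0(\mathbf x,a)=\int\omega(a')\mu(\mathbf x,a')\,dF_A(a')+\omega(a)\int\mu(\mathbf x',a)\,dF_{\mathbf X}(\mathbf x')-2\vartheta.$$

**Theorem 3.3.** *Assume (A2), and let $n\lambda_n/\log^2n\to\Lambda<\infty$. Then $\sqrt n(\hat\vartheta-\vartheta)$ converges in distribution to a centered normal variable with variance*
$$\mathbb E\psi_0(Z)^2+\mathbb E\big[\kappa(t(Z))\,w^*(Z)^2\omega(A)^2\sigma^2(Z)\big].$$

Replacing $\kappa$ by one gives the semiparametric efficiency bound (see Kennedy et al., 2017, for $\omega=1$). The DCOWs thus multiply its outcome-noise component by exactly $2t_*^2/\Phi(t_*)\approx1.765$.

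## 4 Discussion

In the setting studied here, pursuing independence as far as the sample allows has a fixed cost, unrelated to the strength of confounding. Any penalty with $\log^2n/n\ll\lambda_n\ll n$ removes the excess variability of the weights.

The results have three limitations. They require exactly one continuous covariate: with more, the relevant frequencies no longer spread evenly over many scales, and we do not expect the same law. They come with no rate, and since the number of scales is only logarithmic in $n$, the constants may be approached slowly. Lastly, the atom at zero counts weights that vanish asymptotically. We have not shown that almost all of these are exactly zero.

## Appendix: Regularity conditions

Let $x$ denote the continuous covariate and write $\partial=\partial_x\partial_a$. Let $\mathcal H$ be the Hilbert space of functions $\psi$ on $\mathcal Z$ with $\psi,\partial_x\psi,\partial_a\psi,\partial\psi\in L^2$.

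**(A1)** $\mathcal X=I\times\mathcal S\subset\mathbb R^p$, where $I$ and $\mathcal A$ are compact intervals and $\mathcal S$ is finite. The density $f$, taken with respect to Lebesgue measure in $(x,a)$ and counting measure on $\mathcal S$, is continuous and positive on $\mathcal Z$.

**(A2)** The pairs $(Z_i,Y_i)$ are i.i.d., $\omega$ and $\sigma^2$ are continuous, $\omega\mu\in\mathcal H$, and $\mathbb E(|Y-\mu(Z)|^3\mid Z)$ is bounded.

# Supplementary Material

## A Additional theoretical results

The proof constructs an approximate solution of the optimality conditions whose distribution can be computed, and then shows that $\hat w$ is close to it.

### A.1 Notation and optimality conditions

Put $L=\log n$ and $R=n/L$. Rescale $x$ and $a$ to $[0,1/2]$, so that the original distances become $\gamma_X|x-x'|$ and $\gamma_A|a-a'|$, and let $\gamma=\gamma_X\gamma_A$. Densities and integrals now refer to the new coordinates. This multiplies $f$ by $\gamma$ and leaves $w^*$ unchanged.

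Let $P$ and $P_n$ be the true and empirical laws of $Z$. Let $Q=F_{\mathbf X}\otimes F_A$, with density $q=w^*f$, and let $Q_n=F^n_{\mathbf X}\otimes F^n_A$. Write $\nu\psi=\int\psi\,d\nu$, $\mu_w=n^{-1}\sum_iw_i\delta_{Z_i}$ and $\|w\|_n^2=n^{-1}\sum_iw_i^2$. We identify functions with the measures of which they are densities.

The space $\mathcal Z$ is a finite union of squares. Place each in its own copy of $\mathbb T^2=(\mathbb R/\mathbb Z)^2$, where we use the norm $\|\psi\|_{\mathcal H}^2=\sum_k(1+k_1^2)(1+k_2^2)|\hat\psi(k)|^2$. Define
$$N_\rho(\psi)=\rho^{1/2}\|\psi\|_1+\rho^{-1/2}\|\psi\|_{\mathcal H}/R,\qquad\|\nu\|_{*,\rho}=\sup_\psi|\nu\psi|/N_\rho(\psi),$$
omitting $\rho$ when it equals one. Restriction and even reflection are bounded in both $L^1$ and $\mathcal H$. For functionals carried by $\mathcal Z$, we may therefore take test functions on $\mathcal Z$ or on the tori, at the cost of a constant.

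Put $\zeta_n=\lambda_nR^2/(4\gamma n)$, which tends to $\zeta=\Lambda/(4\gamma)$. For $t\ge t_*$ define
$$\chi=\frac{m_2}{8\pi^2\Phi(t)^2},\qquad\theta=(2\pi\chi)^{-2},\qquad\zeta^{(t)}=\frac{\Theta(t)}4,\qquad s=\frac{\chi+\zeta^{(t)}}{m_1}.$$
Substitution gives
$$\frac{\Phi(t)}{m_1s}=\theta,\qquad\frac{\chi\kappa(t)}{2\theta}=s^2,\qquad\zeta^{(t(z))}=\zeta f(z).\tag{S.1}$$

**Lemma A.1.** *There is a sample-dependent positive semidefinite form $B$ on $\mathcal H$ with the following properties, in which $C$ is nonrandom.*

1. *$B(\psi,\psi)\le C\|\psi\|_{\mathcal H}^2$ and $\|\psi\|_{\mathcal H}\le C\{B(\psi,\psi)^{1/2}+\|\psi\|_1\}$.*
2. *If $g$ is smooth and supported in the interior of $\mathcal Z$, then*
$$\Big|B(g,\psi)-\int\partial g\,\partial\psi\Big|\le C(\|g\|_2+\|\nabla g\|_2)^{1/2}\|g\|_{\mathcal H}^{1/2}\|\psi\|_{\mathcal H}.$$
3. *There is $\hat g\in\mathcal H$ with $\mu_{\hat w}-Q_n=R^{-2}B(\hat g,\cdot)$ and $\mathcal D(\hat w)=4\gamma R^{-4}B(\hat g,\hat g)$, such that $\hat h_i=\hat g(Z_i)+\zeta_n\hat w_i$ satisfies $\hat h_i\ge0$ and $\hat w_i\hat h_i=0$.*

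### A.2 Control of noise and of nonnegative weights

Fix a smooth even cutoff $\varpi$, decreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $(-2,2)$. Let $\Delta_0$ have Fourier multiplier $\varpi(k)$, and let $\Delta_j$ have multiplier $\varpi(2^{-j}k)-\varpi(2^{1-j}k)$ for $j\ge1$. Put $\Delta_{j,j'}=\Delta_j\otimes\Delta_{j'}$. For a signed measure $r$ on $\mathbb T^2$, let
$$a_l(r)=\Big(\frac n{2^l}\Big)^{1/2}\Big(\frac1{l+1}\sum_{j=0}^l\|\Delta_{j,l-j}r\|_{p_l}^{p_l}\Big)^{1/p_l},$$
where $p_l=16$ if $2^l\le n$ and $p_l=2$ otherwise.

**Lemma A.2.** *For $1/L\le\rho\le L$, $l_0=\lfloor\log_2(\rho R)\rfloor$ and large $n$, there is an absolute constant $C$ such that*
$$\|r\|_{*,\rho}\le C\sum_{l\ge0}2^{-|l-l_0|/15}a_l(r).$$

**Lemma A.3.** *For $\rho$ as above and bounded $v$,*
$$\mathbb E\|v\cdot(P_n-P)\|_{*,\rho}\le C\|v\|_{16},\qquad\mathbb E\sup_{N_\rho(\psi)\le1}|(P_n-P)\psi_-|\le C.$$
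*Also $\|Q_n-Q\|_*=o_p(1)$.*

The next lemma takes the place of strong convexity.

**Lemma A.4.** *There are a constant $C$ and random variables $\delta_n=o_p(1)$ with the following property. If $w,w'\ge0$ and $\epsilon,K\ge0$ satisfy $\|\mu_w-\mu_{w'}\|_*\le\epsilon$ and*
$$(\mu_w+\mu_{w'})\psi\le KL\|\psi\|_1+\epsilon\|\psi\|_{\mathcal H}/R\quad\text{for all }\psi,$$
*then $\|w-w'\|_n\le C\epsilon+K\delta_n$.*

### A.3 Approximate solutions

For $k\in\mathbb Z^2$ put $x_k=4\pi^2|k_1k_2|/R$, so that $R^{-2}\partial^2$ has multiplier $x_k^2$. A *shell* is a set $\Gamma=\{k:1/M\le x_k\le M\}$ with $M>1$ fixed. Dirichlet's divisor estimate gives $\#\{k:0<x_k\le x\}\sim xn/\pi^2$. Hence, for $b$ continuous on $[1/M,M]$ and zero elsewhere,
$$\frac1n\sum_kb(x_k)\to\tau(b):=\frac1{\pi^2}\int_0^\infty b(x)\,dx.\tag{S.2}$$
A *flow* on a multigraph assigns an element of $\Gamma$ to each edge, with a fixed orientation. A *cactus* is a connected multigraph in which every edge lies on exactly one cycle.

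**Lemma A.5.** *Fix a connected multigraph $(V,E)$ and let $\beta=|E|-|V|+1$. The number of flows with prescribed divergences is at most $|\Gamma|^\beta=O(n^\beta)$. Unless the graph is a cactus, the number with zero divergence is $o(n^\beta)$.*

**Lemma A.6.** *Fix $t\ge t_*$ and let $\eta$ be a Poisson process of intensity $n$ on $\mathbb T^2$. One can construct from $\eta$ weights $u_y\ge0$, $y\in\eta$, and a stationary random trigonometric polynomial $g$ such that, with $\mu_u=n^{-1}\sum_yu_y\delta_y$:*

1. *$\|\mu_u-1-R^{-2}\partial^2g\|_*=o_p(1)$.*
2. *$\limsup_n\mathbb E\{g(0)^2+R^{-2}(\partial g(0))^2\}$ is locally bounded in $t$, $\mathbb E\|\nabla g\|_2^2=o(R^2)$, and $\int g\psi\to-st\int\psi$ in probability for bounded $\psi$.*
3. *$(y,u_y,g(y)+\zeta^{(t)}u_y)\Rightarrow(\Upsilon,W_t,s(t+\xi)_-)$, where $\Upsilon$ is uniform and independent of $\xi$.*
4. *$|\mu_u\psi|\le L\|\psi\|_1+o_p(1)\|\psi\|_{\mathcal H}/R$, uniformly in $\psi$.*

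**Lemma A.7.** *Let $\Lambda<\infty$, and evaluate $t$ and $s$ at $t(z)$. On an enlarged probability space there are $\tilde w\ge0$ and $\tilde g\in\mathcal H$ such that, with $\tilde h_i=\tilde g(Z_i)+\zeta_n\tilde w_i$:*

1. *$\|\mu_{\tilde w}-Q_n-R^{-2}B(\tilde g,\cdot)\|_*=o_p(1)$.*
2. *$N(\tilde g)=O_p(1)$, and $Q\tilde g\to-\int st\,w^{*2}dz$ in probability.*
3. *$(Z_i,\tilde w_i,\tilde h_i)\Rightarrow\big(Z,\ w^*W_t,\ (w^*/f)\,s(t+\xi)_-\big)$.*
4. *$|\mu_{\tilde w}\psi|\le CL\|\psi\|_1+o_p(1)\|\psi\|_{\mathcal H}/R$, uniformly in $\psi$.*

## B Technical Proofs

**Proof of Lemma A.1.** We use the correspondence between distances and kernels (Sejdinovic et al., 2013). Let $\mathsf C$ and $\mathsf D$ be the two distance functions, doubly centered under $F^n_{\mathbf X}$ and $F^n_A$. For a signed measure $\nu$ on $\mathcal X$, put $\nu_0=\nu-(\nu1)F^n_{\mathbf X}$. In the original coordinates, the Fourier formula for the energy distance (Székely, Rizzo and Bakirov, 2007, Lemma 1) gives
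$$\iint(1-\mathsf C)\,d\nu\,d\nu=(\nu1)^2+c_p\int_{\mathbb R^p}|\hat\nu_0(\mathbf v)|^2|\mathbf v|^{-p-1}d\mathbf v.$$
Since $\nu_0$ has mass zero and support in a fixed compact set, $|\hat\nu_0(\mathbf v)|\le C|\mathbf v|\|\nu_0\|_{H^{-(p+1)/2}}$ for $|\mathbf v|\le1$. The integral is therefore comparable to $\|\nu_0\|^2_{H^{-(p+1)/2}}$.

By the trace theorem, restriction maps $H^{(p+1)/2}(\mathbb R^p)$ boundedly onto $H^1(\mathcal X)$. So the quadratic form is comparable to the squared dual norm of $H^1(\mathcal X)$, uniformly in the sample. The same holds for $1-\mathsf D$. Hence $\mathsf k=(1-\mathsf C)(1-\mathsf D)$ reproduces $\mathcal H=H^1(\mathcal X)\otimes H^1(\mathcal A)$ under a uniformly equivalent inner product.

Write $\mathcal G\nu=\int\mathsf k(\cdot,z)\,d\nu(z)$. Then $\mathcal GQ_n=1$, and expanding $\mathsf k$ gives $\mathcal D(w)=\|\mathcal G(\mu_w-Q_n)\|_{\mathsf k}^2$. Define $B(\psi,\psi)=4\gamma\|\psi-Q_n\psi\|_{\mathsf k}^2$. Part 1 follows. Also $B(\mathcal G\nu,\psi)=4\gamma\,\nu\psi$ whenever $\nu1=0$. Part 3 then consists of the Karush–Kuhn–Tucker conditions for (1), with $\hat g$ equal to $R^2\mathcal G(\mu_{\hat w}-Q_n)/(4\gamma)$ plus a constant.

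For part 2, let $g$ first be a smooth function supported in the interior of $\mathcal X$. Distances between different segments of $\mathcal X$ are smooth. Integrating by parts, the kernel $1-\mathsf C$ maps $-g''$ to $2\gamma_Xg$ plus a remainder with squared $H^1$ norm at most $C\|g\|_\infty^2\le C\|g\|_2\|g\|_{H^1}$. The same holds on $\mathcal A$. For $g$ on $\mathcal Z$, expand in an orthonormal basis of the other tensor factor and apply Cauchy–Schwarz. This gives
$$\|\mathcal G\partial^2g-4\gamma g\|_{\mathcal H}^2\le C(\|g\|_2+\|\nabla g\|_2)\|g\|_{\mathcal H}.$$
Since $B(\mathcal G\partial^2g,\psi)=4\gamma\int\partial g\,\partial\psi$, part 2 follows. ∎

**Proof of Lemma A.2.** Functions in $\mathcal H$ have absolutely convergent Fourier series. It thus suffices to fix $l$, put $r_j=\Delta_{j,l-j}r$, and bound $\sum_jr_j$. We use
$$\|r'+r''\|_{*,\rho}\le\rho^{-1/2}\|r'\|_\infty+\rho^{1/2}R\|r''\|_{\mathcal H^*}.$$
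The spectra of the $r_j$ have bounded overlap, and $(1+k_1^2)(1+k_2^2)\asymp2^{2l}$ on them. If $l=l_0+m$ with $m>0$, the second norm gives the sufficient bound $Ca_l2^{-m/2}(1+m)^{1/2}$.

Now let $l=l_0-m$ with $m\ge0$, and suppose $a_l>0$. Put $T=a_l\rho^{1/2}2^{-2m/5}$. Let $\tilde\Delta_j=\Delta_{j-1}+\Delta_j+\Delta_{j+1}$, with $\Delta_{-1}=0$, and set
$$v_j=(\tilde\Delta_j\otimes\tilde\Delta_{l-j})\big(r_j1\{|r_j|\le TL^{-1/2}\}\big).$$
Then $\|v_j\|_\infty\le CTL^{-1/2}$. Since $2^l/n\asymp\rho2^{-m}/L$,
$$\sum_j\|r_j-v_j\|_2^2\le C(TL^{-1/2})^{-14}\sum_j\|r_j\|_{16}^{16}\le Ca_l^2\rho\,2^{-12m/5}.$$
Hence $\rho^{1/2}R\|\sum_j(r_j-v_j)\|_{\mathcal H^*}\le Ca_l2^{-m/5}$. If $2^m>L^{3/2}$, we are done, because
$$\rho^{-1/2}\Big\|\sum_jv_j\Big\|_\infty\le Ca_l2^{-2m/5}L^{1/2}\le Ca_l2^{-m/15}.$$

If $2^m\le L^{3/2}$, treat each residue class of $j$ modulo 10 separately. Expanding a product according to its first and last chosen factors gives
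$$\sum_jv_j=T\,\mathrm{Im}\prod_j\Big(1+\frac{iv_j}T\Big)+\sum_{j<j'}\Pi_{jj'},\qquad\Pi_{jj'}=\frac{v_jv_{j'}}T\,\mathrm{Im}\prod_{j<h<j'}\Big(1+\frac{iv_h}T\Big).$$
Every partial product has modulus at most $\exp(\sum_jv_j^2/2T^2)\le C$. So the first term is bounded by $CT$, and $\|\Pi_{jj'}\|_\infty\le CT(j'-j)L^{-3/2}$.

The spectrum of $\Pi_{jj'}$ lies in $2^{j'-3}<|k_1|<2^{j'+3}$, $2^{l-j-3}<|k_2|<2^{l-j+3}$. These sets are disjoint for distinct pairs, so
$$\Big\|\sum_{j<j'}\Pi_{jj'}\Big\|_{\mathcal H^*}^2\le CT^2L^{-3}2^{-2l}\sum_{j<j'}(j'-j)^24^{j-j'}\le CT^2L^{-2}2^{-2l}.$$
This contributes at most $Ca_l2^{3m/5}/L\le Ca_l2^{-m/15}$. ∎

**Proof of Lemma A.3.** The kernel of $\Delta_{j,l-j}$ has supremum and squared $L^2$ norm $O(2^l)$. Rosenthal's and Young's inequalities therefore give $\mathbb Ea_l(v\cdot(P_n-P))\le C\|v\|_{16}$. They likewise give $\mathbb Ea_l(n^{-1}\sum_i\varepsilon_i\delta_{Z_i})\le C$ for independent signs $\varepsilon_i$. Lemma A.2 proves the first bound. With symmetrization and the contraction inequality, it proves the second.

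Let $\alpha_X=F^n_{\mathbf X}-F_{\mathbf X}$ and $\alpha_A=F^n_A-F_A$, so that $Q_n-Q=\alpha_X\otimes F_A+F_{\mathbf X}\otimes\alpha_A+\alpha_X\otimes\alpha_A$. For the first term, the $(j,l-j)$ block has $p_l$th moment $O((2^j/n)^{p_l/2})$, so $\mathbb Ea_l\le C(l+1)^{-1/16}$. The second term is symmetric. For the third, $\mathbb Ea_l\le Cn^{-1/2}$. This follows from Cauchy–Schwarz when $2^l\le n$, and otherwise from Parseval's identity and $\mathbb E|\hat\alpha(k)|^4\le Cn^{-2}$. Apply Lemma A.2 again. ∎

**Proof of Lemma A.4.** Work on one torus, ignoring observations outside it. Let $\Gamma_0$ be the union over $0\le j\le l_1$ of the frequency rectangles $\{|k_1|\le2^j,\ |k_2|\le2^{l_1-j}\}$. Choose $l_1$ minimal with $N_0=|\Gamma_0|\ge C_1n$, where $C_1\ge1$ is a large constant. Then $2^{l_1}\asymp R$.

Let $e_i=N_0^{-1/2}(e^{2\pi\sqrt{-1}\,k\cdot Z_i})_{k\in\Gamma_0}$, a unit vector. We have $\mathbb Ee_ie_i^*\preceq\|f\|_\infty I/N_0$, and for integers $d\ge1$,
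$$\mathbb E|y^*e_i|^{2d}\le C_dN_0^{-1}L^{1-d}|y|^{2d}.\tag{S.3}$$
This is Nikol'skii's inequality for the hyperbolic cross. To verify it, split a polynomial into dyadic pieces in $k_1$. Each piece has $O(R)$ frequencies, so its $L^{2d}$ norm is at most $CR^{1/2-1/(2d)}$ times its $L^2$ norm. The Littlewood–Paley inequality sums the squares of these norms.

*Step 1: a well-conditioned subsample.* Put $b_i=1/2-i/(4n)$ and $M_0=0$. Given $M_{i-1}$, let $J_i=(M_{i-1}-b_i)^{-1}$. Accept observation $i$ if $e_i^*J_ie_i\le-3/2$, and then set $M_i=M_{i-1}+e_ie_i^*$. Otherwise set $M_i=M_{i-1}$.

On acceptance, $\det(M_i-b_i)/\det(M_{i-1}-b_i)=1+e_i^*J_ie_i<0$, so one more eigenvalue exceeds $b_i$. By induction, $M_i$ has one nonzero eigenvalue for each accepted observation, and all of these exceed $b_i$. Consequently, for every $v$ supported on accepted observations,
$$\sum_{k\in\Gamma_0}|\hat\mu_v(k)|^2\ge\tfrac14\|v\|_n^2.\tag{S.4}$$

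*Step 2: few observations are rejected.* Put $S_i=(M_i-b_i)^{-1}$, so that $S_0=-2I$. Both $S_i$ and $J_i$ are at least $-4I$, and resolvent identities give
$$S_{i-1}-J_i\succeq\frac{J_i^2}{8n},\qquad S_i-J_i=c_iJ_ie_ie_i^*J_i,\quad0\le c_i\le2.$$
For large $C_1$, $(S_i)$ is therefore a supermartingale in the positive semidefinite order.

Let $H=J_i+8I$, so that $H\succeq|J_i|$, and let $v=c_i^{1/2}J_ie_i$. Then $v^*H^{-1}v\le16$. The difference $\operatorname{tr}(H+vv^*)^{20}-\operatorname{tr}H^{20}$ is a sum of products $\prod_hv^*H^{d_h-1}v$ with $\sum_hd_h=20$. By Hölder's inequality it is at most $Cv^*H^{19}v$, whose conditional mean is at most $CN_0^{-1}\operatorname{tr}(H^{19}J_i^2)$. By convexity,
$$\operatorname{tr}(S_{i-1}+8I)^{20}-\operatorname{tr}H^{20}\ge n^{-1}\operatorname{tr}(H^{19}J_i^2).$$
For large $C_1$, $\operatorname{tr}(S_i+8I)^{20}$ is thus a supermartingale, and $\mathbb E\operatorname{tr}J_i^{20}\le6^{20}N_0$. For $h<i$, independence gives $\mathbb E|J_he_i|^{20}\le\mathbb Ee_i^*J_h^{20}e_i\le C$.

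Now condition on $e_i$. By the first supermartingale property, $e_i^*J_ie_i+2$ is at most the martingale obtained by conditionally centering the terms $c_h|e_i^*J_he_h|^2$, $h<i$. By (S.3) and the martingale Rosenthal inequality, the tenth moment of this martingale is at most
$$CL^{-5}n^{-1}\sum_{h<i}\mathbb E|J_he_i|^{20}\le CL^{-5}.$$
Each observation is therefore rejected with probability $O(L^{-5})$.

*Step 3: rejected observations carry little weight.* Let $\mathcal I$ consist of the dyadic rectangles of area $2^{-l_1}$ that contain a rejected observation. Then $\mathbb E|\mathcal I|\le CRL^{-3}$. For $I\in\mathcal I$ put $c_I=(\mu_w+\mu_{w'})(I)$, and let $\psi=\sum_Ic_I\psi_I$, where $\psi_I\ge1_I$ is a fixed smooth bump rescaled to $I$ and periodized. Then $\|\psi\|_1\le C|\mathcal I|^{1/2}|c|/R$.

Let $\psi^{(j)}$ and $c^{(j)}$ collect the rectangles of width $2^{-j}$. For $j\le j'$, placing both $x$ derivatives on the first factor and both $a$ derivatives on the second gives
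$$|\langle\psi^{(j)},\psi^{(j')}\rangle_{\mathcal H}|\le CR\,4^{j-j'}|c^{(j)}||c^{(j')}|.$$
So $\|\psi\|_{\mathcal H}\le CR^{1/2}|c|$. Nonnegativity gives $|c|^2\le(\mu_w+\mu_{w'})\psi$, and the hypothesis yields
$$R^{1/2}|c|\le C\epsilon+CKL(|\mathcal I|/R)^{1/2}=C\epsilon+K\,O_p(L^{-1/2}).$$

Let $v$ be the restriction of $w-w'$ to rejected observations. Each of these lies in $l_1+1$ rectangles, so $\|v\|_n^2\le CR|c|^2$. For a polynomial $\psi$ with spectrum in the $j$th frequency rectangle, the Plancherel–Pólya inequality gives $\sum_I\sup_I|\psi|^2\le CR\|\psi\|_2^2$, the sum being over rectangles of width $2^{-j}$. By duality and summation over $j$, $\sum_{\Gamma_0}|\hat\mu_v|^2\le CR|c|^2$.

Finally, $N(\psi)\le C\|\psi\|_2$ when $\psi$ has spectrum in $\Gamma_0$, so $\sum_{\Gamma_0}|\hat\mu_{w-w'}|^2\le C\epsilon^2$. Applying (S.4) to $w-w'-v$ completes the proof. ∎

**Proof of Lemma A.5.** Fix a spanning tree. A flow with given divergences is determined by its values on the $\beta$ remaining edges. With zero divergence, each tree edge carries a signed sum of these values, one for each fundamental cycle through it. An empty sum is not in $\Gamma$. If every sum has one term, the fundamental cycles are edge-disjoint and the graph is a cactus.

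It remains to show that a sum of two or more independent uniform elements of $\Gamma$ lies in $\Gamma$ with probability $o(1)$. Each dyadic range of $|k_1|$ contains $O(R)=o(|\Gamma|)$ elements. For any fixed $T$, with probability tending to one, the absolute first coordinates therefore differ pairwise by factors exceeding $T$. The absolute second coordinates are then ordered oppositely, by factors exceeding $T/M^2$. For large $T$, each coordinate of the sum is at least half its largest summand in absolute value. The sum then has $x_k\ge T/(4M)>M$. ∎

**Proof of Lemma A.6.** *Step 1: graph fields.* Consider kernels $K_b(z)=n^{-1}\sum_kb(x_k)e^{2\pi ik\cdot z}$ with $b$ as in (S.2). Put such a kernel on each edge of a connected rooted multigraph, place the root at $z$, and form the product over edges. Sum some of the other vertices over distinct points of $\eta$, and integrate the rest against $n\,dy$. A *graph field* is a fixed linear combination of such expressions.

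Graph fields are stationary and closed under products. By the Mecke formula, the mean of one such expression is
$$n^{|V|-1}\int\prod_eK_{b_e}=n^{-\beta}\sum_{\text{flows of zero divergence}}\ \prod_eb_e(x_{k_e}).\tag{S.5}$$
All moments of a graph field are thus bounded, by Lemma A.5. For a graph field $U$ define
$$\mu_U=\frac1n\sum_{y\in\eta}U(y;\eta\setminus y)\,\delta_y,\qquad\sigma_U=\mu_U-U(y;\eta)\,dy.$$

We use the diagram formula for multiple Wiener–Itô integrals (Last, Penrose, Schulte and Thäle, 2014). A joint moment is a sum over partitions of the variables into blocks of size at least two, no block containing two variables of one factor. Each term is the integral of the product of kernels, with the variables in each block identified. The joint cumulant retains the partitions that connect all factors.

Let $r$ be the centered version of $\mu_U$, $\sigma_U$ or $U\,dy$, possibly followed by a bounded Fourier multiplier. Then $r\psi$ is $n^{-1}$ times a combination of multiple integrals of positive order. Suppose that $\psi$ has at most $D$ nonzero Fourier coefficients, each bounded by one. The $d$th cumulant of $r\psi$ is a finite sum over connected graphs. In each there are at most $D^{d-1}$ choices of frequencies for the copies of $\psi$, since these must sum to zero. By Lemma A.5 each term is
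$$O\big(n^{-d+|V|-|E|}D^{d-1}n^\beta\big)=O\big((D/n)^{d-1}\big).\tag{S.6}$$
In particular, $\sup_l\mathbb Ea_l(r)=O(1)$.

Call a nonnegative array $e(k)$ *negligible* if it is uniformly bounded and sums to $o(n)$ over every shell. Suppose that $n\mathbb E|\hat r(k)|^2\le v(x_k)^2+e(k)$, with $v$ bounded and $e$ negligible. We claim that, with an absolute constant $C$,
$$\limsup_n\mathbb E\|r\|_*\le C\sum_{m\in\mathbb Z}2^{-|m|/15}\sup\{v(x):2^m/C\le x\le C2^m\}.\tag{S.7}$$
Indeed, fix $m$ and take $l=l_0+m$, so that $2^l/n\to0$. By (S.6), the sixteenth moment of $(n/2^l)^{1/2}\Delta_{j,l-j}r(z)$ is at most an absolute multiple of the eighth power of its variance, plus $o(1)$. All but two of these blocks lie in a shell. The contributions of $e$ to their variances are bounded and average to $o(1)$ over $j$. Lemma A.2 and dominated convergence in $m$ give (S.7).

*Step 2: trees.* Take $b(x)=1\{1/M\le x\le M\}/(\theta+x^2)$, and write $T_c$ for the operator with multiplier $c(x_k)$. As $M\to\infty$,
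$$\tau(b)\to\chi,\qquad\tau(b^2)\to\chi/(2\theta).\tag{S.8}$$
For a rooted tree $\alpha$, let $Y_\alpha(z)$ be the multiple Wiener–Itô integral of $\prod_eK_b$ over its nonroot vertices. Call linear combinations of the $Y_\alpha$ *tree fields*. If $\alpha^+$ is obtained by attaching a new root to the root of $\alpha$, the pathwise formula for multiple integrals gives $T_b\sigma_{Y_\alpha}=Y_{\alpha^+}$.

A cactus without loops satisfies
$$2(|V|-1)-|E|=\sum_{\text{cycles}}(\text{length}-2)\ge0.\tag{S.9}$$
Together with Lemma A.5 and (S.5), this has four consequences.

(a) *The fields $Y_{\alpha^+}(z)$ are asymptotically jointly centered Gaussian, and $Y_\alpha(z)$ is asymptotically the Wick product of the fields of its root branches, in the sense of joint moments.* Each diagram in $\mathbb E\prod_hY_{\alpha_h}(z)$ is loopless and has $|V|-1\le|E|/2$. By (S.9), only trees with every edge doubled survive, and each contributes $\tau(b^2)^{|E|/2}$. These diagrams pair root branches of different factors by isomorphisms, which is Wick's formula. In particular,
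$$\lim\mathbb EY_{\alpha_1^+}Y_{\alpha_2^+}=\tau(b^2)\lim\mathbb EY_{\alpha_1}Y_{\alpha_2}.$$

(b) *$Y_{\alpha^+}(z;\eta\cup z)=Y_{\alpha^+}(z;\eta)+\tau(b)Y_\alpha(z;\eta)+o_{L^2}(1)$.* The increment is a sum over the $m$ nonroot vertices of $\alpha^+$, each in turn placed at $z$. The child of the root contributes $K_b(0)Y_\alpha$. For any other vertex, the second-moment diagrams are loopless with $|V|=m$ and $|E|=2m$, which violates (S.9).

(c) *For a tree field $U$, the array $\big|n\mathbb E|\hat\sigma_U(k)|^2-\mathbb EU(0)^2\big|$ is negligible.* The diagrams are bijections between two trees with $m+1$ vertices. Those matching the roots give $\mathbb EU(0)^2$. For the others, summing over $k$ in a shell adds an edge between the roots. The resulting graph is loopless with $|V|=m+1$ and $|E|=2m+1$, which violates (S.9).

(d) *If all trees in $U$ have root degree at least two, then $n\mathbb E|\hat U(k)|^2$ is negligible.* After adding the edge between the two roots, $|V|=m+2$ and $|E|=2m+1$. A cactus would consist of one triangle and doubled edges. But each root meets at least three edges that are not doubled.

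*Step 3: an iteration.* Regard $W_t$ as a function of $\xi$. Choose a polynomial $\Psi\ge0$ with $\mathbb E\Psi(\xi)=1$, close to $W_t$ in $L^2$. Such polynomials are obtained by approximating $W_t^{1/2}$ in $L^4$, squaring and normalizing. Put
$$\kappa_0=\mathbb E\Psi(\xi)^2,\qquad s_0^2=\tau(b^2)\kappa_0,\qquad\theta_0=\mathbb E[\xi\Psi(\xi)]/s_0.$$
By (S.1) and (S.8), $s_0\to s$ and $\theta_0\to\theta$ as $\Psi\to W_t$ and $M\to\infty$.

Start from $U_0=\kappa_0^{1/2}$ and set $G_j=-T_b\sigma_{U_{j-1}}$. Define the tree field $U_j$ by expanding $\Psi(G_j/s_0)$ in Hermite polynomials and replacing each Wick product by the tree with those branches. By (a) and induction, $G_j$ has limiting variance $s_0^2$, and
$$U_j=1+\theta_0G_j+U_j^{\ge2},\qquad D_j:=\Psi(G_j/s_0)-U_j=o_{L^2}(1),$$
where $U_j^{\ge2}$ contains only trees of root degree at least two.

Convergence of the iteration follows from the correlation argument of Bolthausen (2014). By (a), $c_j=\lim\mathbb EU_jU_{j-1}/\kappa_0$ satisfies $c_1\in[0,1]$ and $c_{j+1}=F_\Psi(c_j)$. Here $F_\Psi(c)=\mathbb E\Psi(\xi)\Psi(\xi')/\kappa_0$ for standard normals with correlation $c$. As $\Psi\to W_t$, $F_\Psi$ converges uniformly on $[0,1]$ to a power series $F$ with nonnegative coefficients, $F(1)=1$ and $F'(1)=\Phi(t)/m_2\le1/2$. Hence $\limsup_{\Psi\to W_t}(1-c_j)\le2^{1-j}$. We can therefore choose $(j,\Psi,M)$ to make all of
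$$1-c_j,\quad\|\Psi-W_t\|_{L^2},\quad1/M,\quad|s_0-s|,\quad|\theta_0-\theta|\tag{S.10}$$
arbitrarily small.

*Step 4: verification.* Put $\xi_y=G_j(y;\eta\setminus y)/s_0$, $u_y=\Psi(\xi_y)$ and $g=-G_j-st$. With $c(x)=1-(\theta_0+x^2)b(x)$, we have the identity
$$\mu_u-1-R^{-2}\partial^2g=\sigma_{U_j-U_{j-1}}+T_c\sigma_{U_{j-1}}+U_j^{\ge2}+\mu_{D_j}.$$
Here $|c|\le|1-\theta_0/\theta|$ on $[1/M,M]$ and $c=1$ elsewhere. By (c) and (S.7), the first two terms have limiting expected norm at most
$$C\kappa_0^{1/2}\big\{(1-c_j)^{1/2}+|1-\theta_0/\theta|+M^{-1/15}\big\}.$$
The third term vanishes in the limit by (d) and (S.7). For the fourth, the Mecke formula shows that for any shell $\Gamma'$,
$$\mathbb E\sum_{k\in\Gamma'}|\hat\mu_{D_j}(k)|^2=\mathbb E\,D_j(0)V(0)$$
for some graph field $V$. This tends to zero by Cauchy–Schwarz. Also $\mathbb ED_j(0)\to0$, so (S.7) gives $\mathbb E\|\mu_{D_j}\|_*\to0$. Thus part 1 holds up to an error that vanishes with (S.10).

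By (c), $\mathbb Eg(0)^2\to s_0^2+s^2t^2$ and $R^{-2}\mathbb E(\partial g(0))^2\to\kappa_0\tau(x^2b^2)\le\kappa_0\chi$. Further,
$$\mathbb E\|\nabla g\|_2^2\le Cn^{-1}\sum_{k\in\Gamma}|k|^2=O(R^3/n)=o(R^2),$$
and $\mathbb E(\int G_j\psi)^2\le C\|\psi\|_2^2/n$. This gives part 2.

Apply (a) and (S.6) to the powers of $G_j$, tested against characters. The method of moments gives $(y,\xi_y)\Rightarrow(\Upsilon,\xi)$. By (b),
$$g(y)=-s_0\xi_y-st+\tau(b)U_{j-1}(y;\eta\setminus y)+o_{L^2}(1).$$
Since $(\chi+\zeta^{(t)})W_t=s(t+\xi)_+$, the Mecke formula gives part 3 up to a mean-square error that vanishes with (S.10). Part 4 follows from (S.6) and Lemma A.2 with $\rho=L^{1/2}$.

Finally, let the quantities (S.10) tend to zero sufficiently slowly with $n$. ∎

**Proof of Lemma A.7.** Fix $\delta\in(0,1/2)$. Partition $\mathcal Z$ into squares $S_j$ on which $f$ oscillates by at most $\delta$, and put $f_j=(1-\delta)\inf_{S_j}f$. Choose smooth $q_j\ge0$, supported in the interior of $S_j$, such that $q_0=q-\sum_jq_j$ is nonnegative and $\|q_0\|_{16}\le\delta$.

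With probability tending to one, the sample lies between nested Poisson samples of intensities $(1\mp\delta)nf$. Thin the smaller to intensity $nf_j$ on $S_j$. Add independent points outside $S_j$ to obtain a homogeneous process $\eta_j$ on the torus. The unused observations are contained in a Poisson process of intensity $O(\delta n)$ that is independent of all the $\eta_j$.

Apply Lemma A.6 to $\eta_j$, with $n$ replaced by $nf_j$ and with $t$ chosen so that $\zeta^{(t)}=\zeta f_j$. Denote its outputs by $u^j,g_j$ and its scale by $R_j\sim f_jR$. Set
$$\tilde w_i=\frac{q_0}f(Z_i)+\sum_j1\{Z_i\in\eta_j\}\frac{q_j(Z_i)}{f_j}u^j_{Z_i},\qquad\tilde g=\sum_j\Big(\frac R{R_j}\Big)^2q_jg_j.$$
On the coupling event,
$$\mu_{\tilde w}-Q=\sum_jq_j(\mu_{u^j}-1)+(q_0/f)(P_n-P).$$
By Lemma A.3, the last term has expected norm $O(\delta)$, and $Q$ may be replaced by $Q_n$.

Multiplication by $q_j$ is bounded in $L^1$ and in $\mathcal H$. Moreover,
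$$\Big|\int\partial g_j\,\partial(q_j\psi)-\int\partial(q_jg_j)\,\partial\psi\Big|\le C_\delta(\|g_j\|_2+\|\nabla g_j\|_2)\|\psi\|_{\mathcal H}.$$
Indeed, the terms with no derivative on $q_j$ cancel. Each remaining term that contains $\partial g_j$ can be integrated by parts once, in a variable in which $\psi$ is not differentiated. The right side is $o_p(R)\|\psi\|_{\mathcal H}$. With Lemma A.6(1) and Lemma A.1(2), this gives part 1 up to an error $O_p(\delta)$.

Stationarity and the disjoint supports of the $q_j$ give $\limsup_n\mathbb E(\|\tilde g\|_2^2+\|\tilde g\|_{\mathcal H}^2/R^2)\le C$, uniformly in $\delta$. Also $Q\tilde g\to-\sum_js_jt_jf_j^{-2}\int qq_j$, which tends to the limit in part 2 as $\delta\to0$.

At the points of $\eta_j\cap S_j$, the pair $(\tilde w_i,\tilde h_i)$ equals
$$\big(q_jf_j^{-1}u^j,\ \ q_jf_j^{-2}(g_j+\zeta f_ju^j)\big),$$
up to an empirical $L^2$ error of $O(\delta)+o_p(1)$. By independence, the unused observations contribute $O(\delta)$ to the expected empirical second moment. Lemma A.6(3) therefore gives part 3 as $\delta\to0$. Part 4 follows from Lemma A.6(4) and from Lemma A.3 with $\rho=L^{1/2}$. Now let $\delta\to0$ sufficiently slowly. ∎

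**Proof of Theorems 3.1 and 3.2.** Let $\Lambda<\infty$ and put $\hat d=B(\hat g,\hat g)^{1/2}/R$. We first show that
$$N(\hat g)=O_p(1)(1+\hat d).\tag{S.11}$$
Lemma A.1(3) gives $Q_n\hat g=-\zeta_n\|\hat w\|_n^2-\hat d^2\le0$ and $P_n\hat g_-\le\zeta_n$. Since $f$ and $q$ are bounded above and below, Lemma A.3 gives
$$\|\hat g\|_1\le C(Q\hat g+2Q\hat g_-)\le C\zeta_n+o_p(1)N(\hat g)+\Xi_\rho N_\rho(\hat g),$$
where $\mathbb E\Xi_\rho\le C$ uniformly in $\rho$. With probability $1-O(\rho^{1/2})$, we have $\rho^{1/2}\Xi_\rho\le1/2$. Also $\|\hat g\|_{\mathcal H}/R\le C\hat d+C\|\hat g\|_1/R$. Absorbing the terms in $\|\hat g\|_1$, and noting that $\rho$ may be any small constant, proves (S.11).

Now put $\psi=\hat g-\tilde g$, $d=B(\psi,\psi)^{1/2}/R$ and $v=\hat w-\tilde w$. By (S.11) and Lemmas A.1 and A.7,
$$N(\psi)=O_p(1)(1+d),\qquad\|\mu_v-R^{-2}B(\psi,\cdot)\|_*=o_p(1).\tag{S.12}$$
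With Lemma A.7(4), this verifies the hypotheses of Lemma A.4 for $\epsilon=Cd+o_p(1)$ and $K=O_p(1)$. Hence
$$\|v\|_n\le Cd+o_p(1).\tag{S.13}$$

Since $\psi(Z_i)=\hat h_i-\tilde h_i-\zeta_nv_i$, $\hat w_i\hat h_i=0$ and $\tilde w_i\hat h_i\ge0$,
$$\mu_v\psi\le\|\hat w\|_n\|\tilde h_-\|_n+\frac1n\sum_i\tilde w_i\tilde h_i=o_p(1)(1+d).$$
The last step uses Lemma A.7(3) and (S.13). Testing (S.12) against $\psi$ now gives $d^2\le o_p(1)(1+d)$. Thus $d\to0$ and $\|\hat w-\tilde w\|_n\to0$ in probability, and Lemma A.7(3) gives the stated limit laws.

The effective sample size follows because $t_*m_1=\Phi(t_*)$ at $t=t_*$, so that $\kappa(t_*)=2t_*^2/\Phi(t_*)$. Also $\hat d=O_p(1)$, so $\mathcal D(\hat w)=4\gamma\hat d^2/R^2=O_p(R^{-2})$. When $\Lambda=0$, testing Lemma A.7(1) against $\tilde g$ gives
$$\hat d^2=\mu_{\tilde w}\tilde g-Q\tilde g+o_p(1)\to st_*\int w^{*2}dz,\qquad st_*=\frac{t_*^2}{4\pi^2\Phi(t_*)^2}.$$
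Returning to the original coordinates absorbs $\gamma$ and proves (3).

It remains to prove the last assertion of Theorem 3.2. If $n\lambda_n/L^2$ has a finite limit along a subsequence, the mean squared difference tends there to $\mathbb E[w^*(Z)^2\{\kappa(t(Z))-1\}]>0$.

Conversely, let $n\lambda_n/L^2\to\infty$ and $\lambda_n=o(n)$. Compare $\hat w$ in (1) with the minimizer $w^\Lambda$ for the penalty $\Lambda L^2/n$. This gives $\mathcal D(\hat w)=o_p(1)$ and $\|\hat w\|_n^2\le\|w^\Lambda\|_n^2+o_p(1)$. Since $\kappa(t)\to1$ as $t\to\infty$, letting $\Lambda\to\infty$ yields $\|\hat w\|_n^2\le\mathbb Ew^{*2}+o_p(1)$. From $\mathcal D(\hat w)=o_p(1)$ we get $\mu_{\hat w}\to Q$ weakly in probability, so $\mu_{\hat w}w^*\to\mathbb Ew^{*2}$. Expanding $\|\hat w-w^*\|_n^2$ completes the proof. ∎

**Proof of Theorem 3.3.** Decompose
$$\hat\vartheta-\vartheta=(\mu_{\hat w}-Q_n)(\omega\mu)+(Q_n-Q)(\omega\mu)+\frac1n\sum_i\hat w_i\omega(A_i)\{Y_i-\mu(Z_i)\}.$$
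By Lemma A.1, the first term is bounded by $C\mathcal D(\hat w)^{1/2}=O_p(L/n)$. The second equals $P_n\psi_0+O_p(1/n)$ by the Hoeffding decomposition.

Given $Z_1,\dots,Z_n$, the third term is a sum of independent centered variables. By Theorem 3.2, $n$ times its conditional variance converges to the stated expectation. The same theorem gives $\max_i\hat w_i^2=o_p(n)$, so $n^{-3/2}\sum_i\hat w_i^3=o_p(1)$. Lyapunov's theorem, applied conditionally, gives a normal limit independent of that of $\sqrt nP_n\psi_0$. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

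Cheng, J. J. and Chen, G. (2026). Causal generalization of continuous treatment effects under covariate shift. arXiv:2608.19383.

Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, Vol. 2.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Huling, J. D., Greifer, N. and Chen, G. (2024). Independence weights for causal inference with continuous treatments. *J. Amer. Statist. Assoc.* 119. arXiv:2107.07086.

Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79.

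Kondor, I., Papp, G. and Caccioli, F. (2017). Analytic solution to variance optimization with no short positions. *J. Stat. Mech.* arXiv:1612.07067.

Last, G., Penrose, M. D., Schulte, M. and Thäle, C. (2014). Moments and central limit theorems for some multivariate Poisson functionals. *Adv. Appl. Probab.* 46.

Liu, S., Park, C. and Chen, G. (2026). Weighted spline-expanded networks with distributional balancing for continuous treatment effects. arXiv:2609.33740.

Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41.

Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.* 40.

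Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.

Wang, T., Zhong, X. and Fan, Z. (2022). Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.
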